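\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\M}{\mathcal M}
\newcommand{\CS}{\mathcal C}
\newcommand{\R}{\mathbb R}

\title{Conditional Inference for Secondary Outcomes When the Selection Rule Is Unknown: Finite-Sample Coverage and Optimal Length for Discrete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Readers of a clinical trial attend to a secondary outcome according to the primary result, by rules that are seldom known. We ask whether one confidence set can keep its conditional coverage under all such rules, with no data held out and no noise added. In the bivariate normal model with correlated estimators, such a set has infinite length with probability at least $1-\alpha$. We show that the normal approximation is misleading here. For i.i.d.\ patient records with finitely many possible values, we construct a set with finite-sample coverage at least $1-\alpha$ conditional on the primary statistic falling in any interval of length at least $(\log n)/n$, however improbable. Its length is governed by the order $k$ at which an exponential tilt along the influence function of the primary statistic leaves the model. Under smoothness and identifiability conditions, for correlated estimators and trial results of nonvanishing probability, the length is of order $n^{-1/(2k)}$. We prove matching lower bounds for all procedures, with sharp constants when the primary statistic is scalar. An inefficient primary estimator has $k=1$. An efficient one has $k=2$ exactly when the model has positive statistical curvature in its direction. For a risk difference under coin-toss randomization without covariates, no valid set shrinks if the two risks sum to one. Otherwise the optimal rate is $n^{-1/4}$ for unequal risks and $n^{-1/6}$ for equal risks.
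\end{abstract}

\section{Introduction}
\subsection{Review}

Pan, Charu, Lu and Tian (2025) argue that a confidence interval for a secondary outcome should have its nominal coverage conditional on the primary result, because that result determines how the interval is used. They invert the truncated normal pivot of Lee et al.\ (2016) and study its asymptotic validity for a known selection rule whose probability is bounded below. They also observe that selection may be implicit and may vary between users. One reader requires $p<0.05$, another requires $p<0.005$, and a third becomes gradually more interested as the estimate grows. Their method treats explicit rules. This paper treats the implicit case.

Most conditional methods need the rule (Fithian et al., 2014; Tibshirani et al., 2018); see Neufeld et al.\ (2026) for a review. Even with a known rule, the normal pivot can fail for non-Gaussian data when selection is rare. Tian and Taylor (2018) and Panigrahi (2023) handle rare selection by randomizing it or by basing it on a subsample. Data splitting and its refinements allow an unknown rule (Cox, 1975; Rasines and Young, 2023; Leiner et al., 2025), but they withhold information from whoever selects. They do not apply once a primary analysis of all patients has been released. Corrections for publication bias learn the rule from many studies (Andrews and Kasy, 2019), sometimes with an external reference population (Kasumi et al., 2026).

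We use one trial and leave its primary analysis unchanged. For discrete records, Theorem~\ref{thm:valid} gives a confidence set that is conditionally valid at every sample size without knowledge of the rule. Under the conditions of Section~\ref{sec:theory}, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine how short such a set can be and show that ours attains the bound. In particular, the set can shrink even when the primary estimator is fully efficient, so that to first order it leaves no information about its own error.

Several ingredients are classical. Conditioning on an atypical statistic tilts the empirical distribution exponentially (Csisz\'ar, 1984). The information not contained in an efficient estimator is related to statistical curvature (Efron, 1975). Rates of the form $n^{-1/(2k)}$ are familiar from likelihoods with singular information (Rotnitzky et al., 2000). Our screening step follows Berger and Boos (1994), and we pass from false coverage to length as in Pratt (1961). For $k=1$ our estimator is the analogue of the Gaussian decomposition of Rasines and Young (2023), with the sampling error in a known constraint playing the part of their added noise.

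\subsection{Example 1: The Normal Model}

Let $(\hat\theta_p,\hat\theta_s)$ be normal with mean $(\theta_p,\theta_s)$ and known covariance $\Sigma/n$, where $\Sigma$ has entries $\sigma_p^2$, $\sigma_s^2$ and $\sigma_{ps}\ne0$. Suppose that a set has coverage $1-\alpha$ for $\theta_s$ conditional on $\hat\theta_p$ lying in any half-line. By mixing over thresholds, it also has this coverage when the trial is selected with probability
\[
w(\hat\theta_p)=\min\{1,e^{-n\lambda(\hat\theta_p-c)}\}.
\]
Moving the mean to $(\theta_p+\lambda\sigma_p^2,\theta_s+\lambda\sigma_{ps})$ multiplies the density by a constant times $e^{n\lambda\hat\theta_p}$. As $\lambda c\to-\infty$, selection cancels this factor, and the selected law converges in total variation to the original law. Under the original law the set therefore contains $\theta_s+\lambda\sigma_{ps}$ with probability at least $1-\alpha$, for every $\lambda$. Averaging over a growing range of $\lambda$ shows that its length is infinite with probability at least $1-\alpha$.

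\subsection{Example 2: A Binary Primary Outcome}

Now assign patients by independent fair coin tosses. Let the primary outcome have risks $p_1$ and $p_0$ in the two arms, and let readers select on the observed risk difference. A large chance error is easier to produce when the more variable arm happens to be small. Selecting for such an error therefore distorts the realized allocation ratio. The true ratio is known, so this distortion can be detected, although it is of second or higher order in the error and is absent from the normal limit.

Suppose that the secondary estimator is asymptotically correlated with the risk difference. Proposition~\ref{prop:binary} and our theorems give the following optimal lengths.
\begin{center}
\begin{tabular}{lcc}
\toprule
Trial & $k$ & Optimal length\\
\midrule
$p_0+p_1\ne1$, with an unused binary risk factor & $1$ & $n^{-1/2}$\\
$p_0+p_1\ne1$, $p_0\ne p_1$, no covariates & $2$ & $n^{-1/4}$\\
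$p_0=p_1\ne1/2$, no covariates & $3$ & $n^{-1/6}$\\
$p_0+p_1=1$, no covariates & $\infty$ & does not tend to $0$\\
\bottomrule
\end{tabular}
\end{center}

\section{Methodology}\label{sec:method}

The records of $n\ge2$ patients are i.i.d.\ in a fixed set $\mathcal Z$ with $m$ elements. A record may contain a baseline stratum, the treatment, and binary, ordinal or grouped event-time outcomes. Let $\Delta$ be the set of strictly positive probability vectors on $\mathcal Z$. Let $\hat P$ be the empirical distribution, and call its possible values \emph{tables}.

The model is a Borel set $\M\subset\Delta$ on which known constraints $b(P)=0\in\R^d$ hold. These may express randomization or a regression model. The secondary parameter is $s(P)\in\R$. Selection depends on the data through $T=\tau(\hat P)\in\R^q$, where $q>1$ allows several looks or several gatekeeping outcomes. The functions $\tau$, $s$ and $b$ are real analytic on $\Delta$, and $\tau$ is defined arbitrarily at tables with an empty cell.

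A \emph{box} is a product of $q$ intervals, possibly unbounded. Fix $\alpha\in(0,1)$ and put $\delta_n=(\log n)/n$. We seek a set $\CS$ such that
\begin{equation}\label{valid}
\pr_P\{s(P)\notin\CS,\ T\in K\}\le\alpha\,\pr_P(T\in K)
\end{equation}
for all $P\in\M$ and all boxes $K$ whose sides have length at least $\delta_n$. Both sides are linear in the indicator of $K$, so the guarantee extends to disjoint unions and mixtures of such boxes. For $q=1$ it covers every threshold, every two-sided rule, and every monotone selection probability $w(T)$. The resolution $\delta_n$ is far below the standard error. We impose it because the exact value of a discrete statistic can reveal several cell counts at once.

Write $yf=\sum_z y(z)f(z)$. For $y\in\Delta$, let $\psi_y$, $\phi_y$ and $\beta_y$ be the influence functions of $\tau$, $s$ and $b$, that is, their gradients centered to have mean zero under $y$. Define the tilts
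\[
y[f]=\frac{y\cdot e^{f}}{\sum_z y(z)e^{f(z)}},\qquad y_\lambda=y[\lambda^T\psi_y]\quad(\lambda\in\R^q).
\]
The construction has a simple motivation. Given $T$, a table $y$ from $P$ nearly minimizes the Kullback--Leibler divergence $\KL(y\|P)$ on a level set of $\tau$. The Lagrange condition for this minimum is $P=y_\lambda$. Whatever the rule, its effect is thus described by $q$ numbers, which are restricted by $b(y_\lambda)=0$.

For a candidate $P$ and a table $y$, fit the least squares regression
\begin{equation}\label{reg}
\log(P/y)=\text{constant}+\hat\lambda^T\psi_y+\hat\zeta
\end{equation}
with weights $y$. The residual satisfies $y\hat\zeta=0$ and $y(\hat\zeta\psi_y)=0$. With all moments and influence functions taken at $y$, put
\begin{gather*}
\Omega_y=\var(\beta),\quad G_y=\cov(\beta,\psi),\quad \Gamma_y=G_y^T\Omega_y^{-1}G_y,\quad a_y=\Omega_y^{-1}\cov(\beta,\phi),\\
g_y=\cov(\psi,\phi-a_y^T\beta),\quad A_y=a_y+\Omega_y^{-1}G_y\Gamma_y^{-1}g_y,\quad \tilde\theta(y)=s(y)-A_y^Tb(y).
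\end{gather*}
The coefficient $A_y$ makes $\phi_y-A_y^T\beta_y$ uncorrelated with $\psi_y$. Let $v=b(y_{\hat\lambda})-b(y)$, and define
\begin{equation}\label{stat}
S_P(y)=
\begin{cases}
n^{1/2}\,|\tilde\theta(y)-s(P)|, & |\hat\lambda|\le n^{-1/3},\\[4pt]
n^{1/2}\,v^T\Omega_y^{-1}b(y_{\hat\lambda})\big/(v^T\Omega_y^{-1}v)^{1/2}, & |\hat\lambda|>n^{-1/3}.
\end{cases}
\end{equation}
Set $S_P(y)=0$ when a quantity needed to compute it is undefined. The second branch asks whether undoing the supposed distortion would violate the constraints.

A \emph{window} is a box whose side lengths lie in $[\delta_n,2\delta_n]$. Let $\hat P^*$ be the table of a new sample of size $n$ from $P$, and let $T^*=\tau(\hat P^*)$. Having observed $\hat P=y$, we \emph{retain} $P\in\M$ if some window $J$ containing $\tau(y)$ satisfies both
\begin{align}
\pr_P(\hat P^*=y\mid T^*\in J)&>\frac{\alpha}{n(n+1)^m},\label{screen}\\
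\pr_P\{S_P(\hat P^*)\ge S_P(y)\mid T^*\in J\}&>\alpha(1-1/n).\label{test}
\end{align}
The confidence set is $\CS=\{s(P):P\text{ is retained}\}$. Its length $|\CS|$ is its Lebesgue measure.

\section{Theoretical results}\label{sec:theory}

To study length, fix the true law $Q\in\M$ and put $\theta_s=s(Q)$. Influence functions and matrices without a subscript are evaluated at $Q$. Put $\sigma_{ps}=\cov_Q(\psi,\phi)$.

A zero $\lambda_*$ of the map $\lambda\mapsto b(Q_\lambda)$ has \emph{order} $k\in\{1,2,\dots\}$ if $|b(Q_\lambda)|/|\lambda-\lambda_*|^k$ is bounded away from $0$ and $\infty$ near $\lambda_*$. The order is $\infty$ if the map vanishes identically. For $q=1$ every zero has an order, by analyticity. Let $\overline\M$ be the closure of $\M$ in the closed simplex. We use the following conditions.
\begin{enumerate}
\item[(C1)] The covariance matrices of $\psi$ and of $(\phi,\beta^T)^T$ under $Q$ are nonsingular.
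\item[(C2)] $\M$ contains every zero of $b$ in some neighborhood of $Q$.
\item[(C3)] The zero $\lambda=0$ has finite order $k$. Every $\lambda\ne0$ with $Q_\lambda\in\overline\M$ is a zero of order less than $k$.
\item[(C4)] For every $u\ne0$, no law in $\overline\M$ is supported on the set where $u^T\psi$ is largest.
\end{enumerate}

Conditions (C1) and (C2) express local regularity. Conditions (C3) and (C4) limit the ways in which a distant law could imitate $Q$ after extreme selection. For $q=1$ and $k<\infty$, they hold automatically if $\M$ is restricted to a small enough fixed neighborhood of $Q$, because $\lambda\mapsto Q_\lambda\psi$ is strictly increasing. Proposition~\ref{prop:binary} verifies them without such a restriction.

The derivative of $b(Q_\lambda)$ at zero is $G$. Hence $k=1$ means that $G$ has rank $q$, and $k\ge2$ implies $G=0$. For $k=1$ define
\[
\chi=\phi-A^T\beta,\qquad V=\var_Q(\chi)=\var_Q(\phi-a^T\beta)+g^T\Gamma^{-1}g>0 .
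\]
For $2\le k<\infty$ and $\sigma_{ps}\ne0$, put $u=\sigma_{ps}/|\sigma_{ps}|$ and define $b_k$ and $\kappa>0$ by
\begin{equation}\label{kappa}
b(Q_{tu})=b_kt^k+O(|t|^{k+1}),\qquad \kappa=(b_k^T\Omega^{-1}b_k)^{1/2}.
\end{equation}
For $q=1$, the value of $\kappa$ does not depend on the sign of $u$ or on the secondary outcome. Three propositions identify these quantities. All proofs are in the Supplementary File.

\begin{proposition}\label{prop:curv}
Let $q=1$, assume (C1) and (C2), and put $\sigma_p^2=\var_Q(\psi)$. Then $k=1$ if and only if $T$ is asymptotically inefficient for $\tau$ in $\M$ at $Q$. If $T$ is efficient, let $\gamma$ be the smallest statistical curvature at $Q$ among smooth one-parameter submodels with score $\psi$. Then $k=2$ if and only if $\gamma>0$, and in that case $\kappa=\gamma\sigma_p^2/2$.
\end{proposition}

For the next two propositions a record is $(X,R,Y,Y')\in\mathcal X\times\{0,1\}\times\mathcal O$. Here $X$ is a stratum, $R$ is the treatment, and $\mathcal O\subset\R^2$ is a finite set on which neither outcome is constant. The model consists of all $P\in\Delta$ with $\pr(R=1\mid X)=\pi$, where $\pi\in(0,1)$ is known. We take $b^{(x)}(P)=\operatorname{logit}\pr_P(R=1\mid X=x)-\operatorname{logit}\pi$. The \emph{standardized difference} of $Y$ is $E\{\mu_1(X)-\mu_0(X)\}$, where $\mu_r(x)=E(Y\mid X=x,R=r)$. Let $s$ be the standardized difference of $Y'$.

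\begin{proposition}\label{prop:mean}
Let $\tau$ be the standardized difference of $Y$, and put
\[
\varepsilon=\frac{R\{Y-\mu_1(X)\}}{\pi}-\frac{(1-R)\{Y-\mu_0(X)\}}{1-\pi}.
\]
Let $c_j(x,r)$ be the $j$th cumulant of $\varepsilon$ given $X=x$ and $R=r$.
\begin{enumerate}
\item[(a)] Conditions (C1) and (C2) hold. The order $k$ is the least $j\ge2$ such that $c_j(x,1)\ne c_j(x,0)$ for some $x$, or $\infty$ if there is none. For finite $k$,
\[
\kappa^2=\pi(1-\pi)\,E\{c_k(X,1)-c_k(X,0)\}^2/(k!)^2 .
\]
\item[(b)] Condition (C4) holds if, in every stratum, the two arms differ both in the largest and in the smallest value of $\varepsilon$.
\item[(c)] Suppose that the hypothesis of (b) holds and that $0$ is the only zero of $b(Q_\lambda)$. Add to the stratum an enrollment period in $\{1,\dots,q\}$, independent of the rest of the record under $Q$. Let $T_j$ be the standardized difference in periods $1,\dots,j$. Then (C1)--(C4) hold for $(T_1,\dots,T_q)$ with the same $k$.
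\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:binary}
Let $Y$ be binary with risks $p_0,p_1$, let $\pi=1/2$, and let $T$ be the unadjusted risk difference. With a single stratum:
\begin{enumerate}
\item[(a)] if $p_0+p_1=1$, then $k=\infty$;
\item[(b)] if $p_0+p_1\ne1$ and $p_0\ne p_1$, then $k=2$ and $\kappa=|p_1-p_0|\,|1-p_0-p_1|$;
\item[(c)] if $p_0=p_1=p\ne1/2$, then $k=3$ and $\kappa=\frac43p(1-p)|1-2p|$.
\end{enumerate}
With two strata, one of which has the higher risk in both arms:
\begin{enumerate}
\item[(d)] if $p_0+p_1\ne1$, then $k=1$.
\end{enumerate}
Conditions (C1) and (C2) hold in all four cases, and (C3) and (C4) hold in (b)--(d).
\end{proposition}

Our first theorem needs none of (C1)--(C4).

\begin{theorem}\label{thm:valid}
The set $\CS$ satisfies \eqref{valid} for every $n\ge2$, every $P\in\M$ and every box with sides at least $\delta_n$.
\end{theorem}

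We evaluate length at a trial result $\{T\in K_n\}$, where the $K_n$ are any boxes with $\liminf\pr_Q(T\in K_n)>0$. The choice $K_n=\R^q$ is allowed. Write $\pr_n=\pr_Q(\,\cdot\mid T\in K_n)$, with expectation $E_n$, and let $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{thm:upper}
Assume (C1)--(C4). The following hold under $\pr_n$.
\begin{enumerate}
\item[(a)] If $k=1$, then $\CS$ is contained in $\tilde\theta(\hat P)\pm n^{-1/2}\{z_{\alpha/2}V^{1/2}+o_p(1)\}$.
\item[(b)] If $k\ge2$, then $|\CS|=O_p(n^{-1/(2k)})$.
\item[(c)] If $k\ge2$, $q=1$ and $\sigma_{ps}\ne0$, then for every $h\ne0$,
\[
\pr_n\big(\theta_s+hn^{-1/(2k)}\in\CS\big)\longrightarrow\Phi\big(z_\alpha-\kappa|h|^k/|\sigma_{ps}|^k\big).
\]
\end{enumerate}
If $Q_\lambda\in\overline\M$ only for $\lambda=0$, the same statements hold for the convex hull of $\CS$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Assume (C1) and (C2), and let $\lambda=0$ have order $k\le\infty$. Let $\CS'$ be any sequence of measurable confidence sets, possibly randomized, that satisfies \eqref{valid} with $\alpha+o(1)$ in place of $\alpha$, uniformly over the boxes and over $P\in\M$ in a neighborhood of $Q$.
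\begin{enumerate}
\item[(a)] If $k=1$ and $\pr_n(n^{1/2}|\CS'|\le L)\to1$ for a constant $L$, then $L\ge2z_{\alpha/2}V^{1/2}$.
\item[(b)] If $2\le k<\infty$ and $\sigma_{ps}\ne0$, then for every $h\ne0$,
\[
\liminf_n\ \pr_n\big(\theta_s+hn^{-1/(2k)}\in\CS'\big)\ge\Phi\big(z_\alpha-\kappa|h|^k/|\sigma_{ps}|^k\big).
\]
Consequently $|\CS'|$ is not $o_p(n^{-1/(2k)})$, and $\liminf n^{1/(2k)}E_n|\CS'|$ is at least the integral of the right side over $h$.
\item[(c)] If $k=\infty$ and $\sigma_{ps}\ne0$, then $|\CS'|$ does not tend to zero in $\pr_n$-probability.
\end{enumerate}
When $K_n=\R^q$, it suffices that $\CS'$ be valid for boxes all of whose sides are unbounded.
\end{theorem}

The construction of $\CS$ does not use $k$, so one procedure attains all of these rates. In the setting of Theorem~\ref{thm:upper}(c), it minimizes the limiting probability of covering each false value on the optimal scale. The last sentence of Theorem~\ref{thm:lower} shows that protection against unknown one-sided thresholds already costs the full price.

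\section{Numerical illustration}

The following figures come from the limiting formulas, not from simulation.

Consider a trial of roughly the size of SPRINT, with $n=10{,}000$, coin-toss assignment, no covariates and $p_0=p_1=0.06$. Let the two estimators have correlation $0.6$. Then $k=3$, $\kappa=0.066$ and $\sigma_p=0.475$. By Theorem~\ref{thm:upper}(c), false coverage falls to one half at distance $|\sigma_{ps}|\{z_\alpha/(\kappa n^{1/2})\}^{1/3}$ from the truth. For $\alpha=0.05$ this is about nine times the Wald half-width. By Theorem~\ref{thm:lower}, no valid procedure improves on this leading term.

Suppose instead that an unadjusted primary analysis leaves unused strata that explain $20\%$ of the variance of each estimator, and that the residual correlation is $0.5$. Then $k=1$ and $V/\sigma_s^2=0.8+0.5^2\times0.8^2/0.2=1.6$, where $\sigma_s^2$ is the unadjusted variance. Under (C1)--(C4), the limiting width is $1.26$ times that of the unadjusted Wald interval.

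\section{Discussion}

Conditional inference does not always require knowing the selection rule or withholding data from it. The cost of not knowing the rule depends on how quickly the family $Q_\lambda$ leaves the model. The normal approximation detects only whether it does so at first order. For design, this means that prognostic information left out of the primary analysis can make the guarantee cheap, whereas a fully efficient primary analysis makes it expensive.

The results have limits. The records are i.i.d.\ with a fixed finite range, which excludes continuous outcomes and permuted-block designs. Selection must depend on the data only through $T$; a reader who also selects on the allocation counts, or on $\CS$ itself, is not covered. Coverage holds for arbitrarily rare selection, but the length results concern a fixed law and trial results of nonvanishing probability. The lower bounds for $k\ge2$ use rules that are rare under competing laws. If the selection probability were known to exceed a constant $\alpha_p$, a marginal interval of level $1-\alpha\alpha_p$ would suffice. Finally, computing $\CS$ requires conditional multinomial probabilities and a search over $\M$, and we do not provide an algorithm for large tables.

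\section{Supplementary File}
\section*{S1. Technical proofs}

Put $\ell_n=\{(\log n)/n\}^{1/2}$, so that $\delta_n=\ell_n^2$. Positive constants $c$ and $C$ may change between occurrences. They do not depend on $n$, on the table or on the candidate $P$. We use repeatedly that the derivative of a smooth functional along $y[tf]$ at $t=0$ is the covariance under $y$ of its influence function with $f$.

\subsection*{S1.1. Propositions}

We first construct curves in the model. Fix a function $f$. The derivative of $b(Q[tf+\eta^T\beta])$ in $\eta$ at $(t,\eta)=(0,0)$ is $\Omega$. By the implicit function theorem and (C2), there is a smooth $\eta(t)$ with $\eta(0)=0$ such that, for small $t$,
\begin{equation}\label{curve}
P(t)=Q[tf+\eta(t)^T\beta]\in\M,\qquad \eta(t)=-\{\Omega^{-1}+O(t)\}\,b(Q[tf]).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:curv}]
By \eqref{curve}, the tangent space of $\M$ consists of the centered functions uncorrelated with $\beta$. The estimator is efficient exactly when $\psi$ lies in this space, that is, when $G=0$.

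Suppose that $G=0$, and write $b(Q_t)=b_2t^2+O(|t|^3)$. A smooth submodel with score $\psi$ has the form $Q[t\psi+t^2f_2/2+o(t^2)]$, and the constraint forces $\cov_Q(\beta,f_2)=-2b_2$. Its curvature in the sense of Efron (1975) is $\sigma_p^{-2}$ times the standard deviation of the residual of $f_2$ regressed on $\psi$. That residual also has covariance $-2b_2$ with $\beta$. Its standard deviation is therefore at least $2(b_2^T\Omega^{-1}b_2)^{1/2}$. The curve \eqref{curve} with $f=\psi$ has $f_2=-2b_2^T\Omega^{-1}\beta$ and attains equality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
(a) Differentiation gives
\[
\psi=\varepsilon+\mu_1(X)-\mu_0(X)-\tau(Q),\qquad
\beta^{(x)}=\frac{1(X=x)(R-\pi)}{Q(X=x)\pi(1-\pi)},
\]
and $\phi$ has the same form as $\psi$. Both $\psi$ and $\phi$ are nonzero and uncorrelated with $\beta$. The matrix $\Omega^{-1}$ is diagonal with entries $Q(X=x)\pi(1-\pi)$. This gives (C1), and (C2) holds by definition of $\M$. Functions of $X$ cancel from the odds of treatment within a stratum, so
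\[
b^{(x)}(Q_\lambda)=\log E(e^{\lambda\varepsilon}\mid X=x,R=1)-\log E(e^{\lambda\varepsilon}\mid X=x,R=0).
\]
Expanding in cumulants proves (a).

(b) A law in $\overline\M$ gives positive mass to both arms of some stratum. If it is supported where $\psi$ is largest, or where $\psi$ is smallest, then the corresponding extreme of $\varepsilon$ is the same in the two arms of that stratum.

(c) Let $D$ be the period. The influence function of $T_j$ is $1(D\le j)\psi/Q(D\le j)$. The combination of these with coefficients $\lambda$ equals $\tilde\lambda_D\psi$, where $\lambda\mapsto\tilde\lambda$ is linear and invertible. This gives (C1). The constraints for period $j$ take the values displayed in (a) at $\tilde\lambda_j$, which gives (C3) with the same $k$. Since $\psi$ takes both signs, a nonzero $\tilde\lambda_D\psi$ is largest only in periods with $\tilde\lambda_j\ne0$. The argument for (b) then gives (C4).
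\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:binary}]
With one stratum, Proposition~\ref{prop:mean} applies. The variable $\varepsilon/2$ is centered Bernoulli with parameter $r_1=p_1$ in the treated arm and $r_0=1-p_0$ in the control arm. If $r_1=r_0$, then $k=\infty$. Otherwise Proposition~\ref{prop:mean}(b) gives (C4), and $F(t)=b(Q_{t/2})$ satisfies
\[
F'(t)=-\frac{(r_1-r_0)(e^t-1)\{r_0r_1e^t-(1-r_0)(1-r_1)\}}{(1-r_1+r_1e^t)(1-r_0+r_0e^t)}.
\]
Counted with multiplicity, the zeros of $F'$ are $0$ and $t_1=\log[p_0(1-p_1)/\{p_1(1-p_0)\}]$.

If $p_0=p_1$, then $t_1=0$, so $F$ is strictly monotone and $k=3$. If $p_0\ne p_1$, then $k=2$. In that case $F$ is strictly monotone between $0$ and $t_1$, so $F(t_1)\ne0$ and every nonzero root of $F$ is simple. Thus (C3) holds in both cases. The values of $\kappa$ follow from Proposition~\ref{prop:mean}(a).

In (d), $\psi=2R(Y-p_1)-2(1-R)(Y-p_0)$, and (C1) and (C2) hold as before. Each extreme of $\psi$ is attained in only one arm, which gives (C4). Let $p_{xr}$ be the risk in stratum $x$ and arm $r$, with $p_{1r}>p_{0r}$, and let $M_{xr}(t)=1-p_{xr}+p_{xr}e^t$. Then
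\[
b^{(1)}(Q_{t/2})-b^{(0)}(Q_{t/2})=\log\frac{M_{11}(t)}{M_{01}(t)}-\log\frac{M_{10}(-t)}{M_{00}(-t)}.
\]
The right side has a strictly positive derivative. Hence $0$ is the only zero and has order one.
\end{proof}

\subsection*{S1.2. Main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Fix $P\in\M$ and a window $J$ with $\pr_P(T\in J)>0$, and condition on $T\in J$. If $s(P)\notin\CS$, then \eqref{screen} or \eqref{test} fails for this $J$. There are at most $(n+1)^m$ tables, so \eqref{screen} fails with conditional probability at most $\alpha/n$. The left side of \eqref{test} is an exact conditional $p$-value, so \eqref{test} fails with conditional probability at most $\alpha(1-1/n)$. This proves \eqref{valid} for windows. Every box with sides at least $\delta_n$ is a countable disjoint union of windows.
\end{proof}

The first lemma locates the candidates that pass the screen \eqref{screen}.

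\begin{lemma}\label{lem:screen}
Assume (C1), (C3) and (C4). There is a finite set $\Lambda\subset\{\lambda:Q_\lambda\in\overline\M\}$ with the following property for all large $n$. Suppose that a table $y$ has $|y-Q|\le\ell_n$, and that $P\in\M$ satisfies \eqref{screen} for a window $J\ni\tau(y)$. Then, for some $\lambda_*\in\Lambda$ of order $k_*$,
\[
|P-Q_{\hat\lambda}|\le C\ell_n,\qquad |\hat\lambda-\lambda_*|\le C\ell_n^{1/k_*}.
\]
\end{lemma}

\begin{proof}
Let $\rho=\{y(\hat\zeta^2)\}^{1/2}$, which is comparable to $\max|\hat\zeta|$. We first show that
\begin{equation}\label{resid}
\rho\le C\ell_n(1+|\hat\lambda|).
\end{equation}
Suppose $\rho>0$, and put $H(z)=y(z)\hat\zeta(z)/\rho$. Then $|H|\le C$, $H1=0$, $H\psi_y=0$ and $H\hat\zeta=\rho$. Hence $\tau(y+\ell_nH)$ is within $O(\ell_n^2)$ of $\tau(y)$, and so within $O(\ell_n^2)$ of the center of $J$. By (C1), $\tau$ is a submersion near $Q$. A further move of size $O(\ell_n^2)$ therefore brings $\tau$ exactly to the center. Rounding to a table changes $\tau$ by $O(1/n)=o(\delta_n)$. We obtain a table
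\[
y'=y+\ell_nH+O(\ell_n^2)\quad\text{with}\quad\tau(y')\in J.
\]

The probability of any table $y$ lies between $(n+1)^{-m}e^{-n\KL(y\|P)}$ and $e^{-n\KL(y\|P)}$ (Cover and Thomas, 2006, Theorem 11.1.4). Together with \eqref{reg}, this gives
\begin{align*}
\log\frac{\pr_P(\hat P^*=y')}{\pr_P(\hat P^*=y)}
&\ge n(y'-y)\log(P/y)-n\KL(y'\|y)-m\log(n+1)\\
&\ge n\ell_n\rho-Cn\ell_n^2(1+|\hat\lambda|+\rho).
\end{align*}
By \eqref{screen}, the left side is at most $C\log n=Cn\ell_n^2$. This proves \eqref{resid}.

Next, $\hat\lambda$ is bounded. Otherwise there is a sequence of cases with $n\to\infty$, $|\hat\lambda|\to\infty$ and $\hat\lambda/|\hat\lambda|\to u$. By \eqref{reg} and \eqref{resid},
\[
\log\{P(z)/P(z')\}=|\hat\lambda|\,[u^T\{\psi(z)-\psi(z')\}+o(1)].
\]
Any limit point of these $P$ is supported where $u^T\psi$ is largest, contrary to (C4).

Thus $\hat\lambda$ lies in a fixed closed ball, and \eqref{reg} and \eqref{resid} give $P=Q_{\hat\lambda}+O(\ell_n)$. The points of that ball with $Q_\lambda\in\overline\M$ form a compact set $\Lambda$. They are isolated by (C3), so $\Lambda$ is finite. By compactness, the distance from $\hat\lambda$ to $\Lambda$ tends to zero uniformly. Finally, $|b(Q_{\hat\lambda})|=|b(Q_{\hat\lambda})-b(P)|\le C\ell_n$, and the definition of order completes the proof.
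\end{proof}

The second lemma is a conditional limit theorem for events that may be very rare under the candidate law.

\begin{lemma}\label{lem:clt}
Assume (C1). Let $l_n\in\R^q$ satisfy $|l_n|\log n\to0$, let $P_n=Q_{l_n}+O(\ell_n)$, and let $J_n$ be windows with centers $t_n=\tau(Q)+O(\ell_n)$. Draw $\hat P^*$ from $P_n$ conditional on $T^*\in J_n$, and let $(\lambda^*,\zeta^*)$ be the fit \eqref{reg} for $(P_n,\hat P^*)$. Then
\[
\hat P^*=Q+O_p(\ell_n),\qquad\lambda^*=l_n+O_p(\ell_n),\qquad\zeta^*=O_p(n^{-1/2}).
\]
Moreover, for every fixed vector function $f$ with $\cov_Q(f,\psi)=0$,
\[
n^{1/2}\cov_Q(f,\zeta^*)\Rightarrow N\{0,\var_Q(f)\}.
\]
\end{lemma}

\begin{proof}
\emph{Centering.} The map $(y,\lambda)\mapsto(y_\lambda,\tau(y))$ has derivative $(H,l)\mapsto(H+Q\cdot l^T\psi,\ H\psi)$ at $(Q,0)$. This is invertible because $\var_Q(\psi)$ is nonsingular, so the map has a Lipschitz local inverse. It sends $(Q,l_n)$ to $(Q_{l_n},\tau(Q))$. Hence there are $y_n=Q+O(\ell_n)$ and $\lambda_n=l_n+O(\ell_n)$ with $P_n=(y_n)_{\lambda_n}$ and $\tau(y_n)=t_n$. For $y$ near $Q$,
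\begin{equation}\label{KL}
\begin{split}
\KL(y\|P_n)&=\KL(y_n\|P_n)+\KL(y\|y_n)-\lambda_n^T\,y\psi_{y_n},\\
y\psi_{y_n}&=\tau(y)-t_n+O(|y-y_n|^2).
\end{split}
\end{equation}

\emph{Coordinates.} Let the entries of $e$ form an orthonormal basis of the complement of $\operatorname{span}(1,\psi)$ in $L^2(Q)$. On a small fixed neighborhood $\mathcal N$ of $Q$, the map $y\mapsto(\tau(y),ye)$ is a bi-Lipschitz diffeomorphism. Use the coordinates $t=\tau(y)$ and $\xi=n^{1/2}(y-y_n)e$.

Spread the probability of each table uniformly over a lattice cube of side $1/n$ in its first $m-1$ entries. On $\mathcal N$ this changes $t$ by at most $C/n$ and $\xi$ by $o(1)$. Let $J_n^+$ and $J_n^-$ be obtained by moving the faces of $J_n$ outward and inward by $C/n$. Within $\mathcal N$, the conditioning event lies between $\{t\in J_n^-\}$ and $\{t\in J_n^+\}$. The ratio of the volumes of these boxes tends to one, since $n\delta_n\to\infty$.

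\emph{Density.} By Stirling's formula, uniformly over tables in $\mathcal N$,
\[
\pr_{P_n}(\hat P^*=y)=\{1+o(1)\}(2\pi n)^{-(m-1)/2}\prod_zy(z)^{-1/2}\,e^{-n\KL(y\|P_n)}.
\]
For $t\in J_n^+$, \eqref{KL} gives
\[
n|\lambda_n^T\,y\psi_{y_n}|\le C|\lambda_n|(\log n+n|y-y_n|^2)=o(1)(1+n|y-y_n|^2).
\]
Also $\KL(y\|y_n)\ge|y-y_n|^2/2$. If $t\in J_n^+$ and $\xi$ is bounded, then $n^{1/2}(y-y_n)\psi\to0$. It follows that $n^{1/2}(y-y_n)/Q=\xi^Te+o(1)$ and $n\KL(y\|y_n)=|\xi|^2/2+o(1)$.

On the part of $\mathcal N$ with $t\in J_n^+$, the density of $(t,\xi)$ is therefore $c_nF_n(t,\xi)$, where $c_n=e^{o(n)}$ is a constant and
\[
F_n(t,\xi)\le Ce^{-c|\xi|^2},\qquad F_n(t,\xi)\to e^{-|\xi|^2/2}.
\]
The convergence is uniform in $t\in J_n^+$ and bounded $\xi$. In particular, the conditioning event has probability $e^{-o(n)}$. The complement of $\mathcal N$ has probability at most $Ce^{-cn}$ by Hoeffding's inequality, and is negligible. Dominated convergence now shows that, conditionally,
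\[
n^{1/2}(\hat P^*-y_n)/Q=\xi_n^Te+o_p(1),\qquad\xi_n\Rightarrow N(0,I).
\]

\emph{Regression.} Since $\lambda_n^T(\psi_{y_n}-\psi_{\hat P^*})=o_p(n^{-1/2})$,
\[
\log(P_n/\hat P^*)=\text{constant}+\lambda_n^T\psi_{\hat P^*}-n^{-1/2}\{\xi_n^Te+o_p(1)\}.
\]
Hence $\lambda^*=\lambda_n+o_p(n^{-1/2})$ and $n^{1/2}\zeta^*=-\xi_n^Te+o_p(1)$. The claims follow, because each entry of $f-Qf$ lies in the span of $e$.
\end{proof}

The third lemma shows that selection can cancel any small tilt along $\psi$.

\begin{lemma}\label{lem:cancel}
Assume (C1). Let $\bar Q_n=Q+O(n^{-1/2})$, $\lambda_n\to0$ and $P_n=\bar Q_n[\lambda_n^T\psi]$. For large $n$ there is a mixture $w_n$ of indicators of boxes with sides at least $\delta_n$ such that the following two laws are at total variation distance $o(1)$: that of a sample from $P_n$ selected with probability $w_n(T)$, and that of a sample from $\bar Q_n$ conditional on $T\in K_n$. If $K_n=\R^q$, all sides of these boxes are unbounded.
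\end{lemma}

\begin{proof}
The laws $\bar Q_n^n$ and $Q^n$ are mutually contiguous. Under $Q$, $n^{1/2}\{T-\tau(Q)\}$ has a nondegenerate normal limit. Hence the sides of $K_n$ have length at least $cn^{-1/2}$, the box $K_n$ is within $O(n^{-1/2})$ of $\tau(Q)$, and $\pr_{\bar Q_n}(T\in K_n)$ is bounded below.

Write $\lambda=\lambda_n$, and let $L_j$ and $U_j$ be the ends of the $j$th side of $K_n$. Put
\[
t_j^0=\begin{cases}\max\{L_j+\delta_n,\ \tau_j(Q)-\ell_n\},&\lambda_j\ge0,\\ \min\{U_j-\delta_n,\ \tau_j(Q)+\ell_n\},&\lambda_j<0,\end{cases}
\qquad
w_n(t)=1(t\in K_n)\prod_j\min\{1,e^{-n\lambda_j(t_j-t_j^0)}\}.
\]
Each nonconstant factor in the product is a mixture of indicators of half-lines that contain $t_j^0$. By the choice of $t^0_j$, each of these meets the $j$th side of $K_n$ in length at least $\delta_n$. Thus $w_n$ has the stated form.

Direct calculation gives $w_n(T)\,dP_n^n/d\bar Q_n^n=c_nD_n$, where $c_n=e^{o(n)}$ is a constant and
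\[
D_n=1(T\in K_n)\exp[-n\lambda^T\{T-\tau(Q)-\hat P\psi\}]\prod_j\min\{1,e^{n\lambda_j(T_j-t_j^0)}\}.
\]
Let $B$ be the event that $\hat P$ lies in a small fixed neighborhood of $Q$. On $B$, the exponent in square brackets is at most $C|\lambda|\,n|\hat P-Q|^2$ in absolute value. Under $\bar Q_n$, the variable $n|\hat P-Q|^2$ has uniformly exponential tails by Hoeffding's inequality. So $D_n1_B$ is uniformly integrable, and the exponential factor tends to one in probability.

On $\{T\in K_n\}$, the final product equals one unless some $T_j$ is within $\delta_n$ of $L_j$ or $U_j$, or is farther than $\ell_n$ from $\tau_j(Q)$. These events have probability $o(1)$. Hence $E_{\bar Q_n}|D_n1_B-1(T\in K_n)|\to0$. Finally, $\pr_{P_n}(B^c)\le Ce^{-cn}=o(c_n)$. Normalizing the two measures proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We begin with a common step. Let $f_0$ have mean zero, variance one and $\cov_Q(f_0,\psi)=0$. Put $W_n=n^{1/2}\hat Pf_0$. It is asymptotically independent of $n^{1/2}\{T-\tau(Q)\}$, and the joint convergence is uniform over boxes. Thus $W_n\Rightarrow N(0,1)$ under $\pr_n$, and each exponential moment of $W_n$ stays bounded.

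Suppose that $\bar Q_n=Q[n^{-1/2}\{\nu f_0+o(1)\}]$ for a constant $\nu$, and that $P_n=\bar Q_n[\lambda_n^T\psi]\in\M$ with $\lambda_n\to0$. The likelihood ratio $d\bar Q_n^n/dQ^n$ differs from $e^{\nu W_n-\nu^2/2}$ by $o(1)$ in $L^1(Q^n)$, and $E_ne^{\nu W_n-\nu^2/2}\to1$. Apply the validity of $\CS'$ at $P_n$ to the mixture $w_n$ of Lemma~\ref{lem:cancel}. This gives
\begin{equation}\label{key}
\liminf_n E_n\big[e^{\nu W_n-\nu^2/2}\,1\{s(P_n)\in\CS'\}\big]\ge1-\alpha .
\end{equation}
Validity is used only here, which justifies the last sentence of the theorem.

(b) Take $f=u^T\psi$ in \eqref{curve}, with $u=\sigma_{ps}/|\sigma_{ps}|$. Then $\eta(t)=-\Omega^{-1}b_kt^k+O(|t|^{k+1})$ and $s(P(t))=\theta_s+|\sigma_{ps}|t+O(t^2)$. Choose $t_n\sim hn^{-1/(2k)}/|\sigma_{ps}|$ so that $P_n=P(t_n)$ has $s(P_n)=\theta_s+hn^{-1/(2k)}$ exactly. Then \eqref{key} applies with
\[
\lambda_n=t_nu,\qquad f_0=b_k^T\Omega^{-1}\beta/\kappa,\qquad\nu=-\kappa(h/|\sigma_{ps}|)^k.
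\]
Here $\cov_Q(f_0,\psi)=0$ because $G=0$.

Let $\mathcal L_n=e^{\nu W_n-\nu^2/2}$, with limit $\mathcal L$ in distribution, and let $B_n=\{s(P_n)\in\CS'\}$. Choose $c_0$ with $E\{\mathcal L\,1(\mathcal L>c_0)\}=1-\alpha$. Then
\[
c_0\pr_n(B_n)\ge E_n(\mathcal L_n1_{B_n})-E_n(\mathcal L_n-c_0)_+\ge c_0\pr(\mathcal L>c_0)-o(1).
\]
Since $\pr(\mathcal L>c_0)=\Phi(z_\alpha-|\nu|)$, the first claim follows. Fubini's theorem and Fatou's lemma, applied over $h\in[0,1]$ and over $h\in\R$, give the two claims about length.

(c) Now $Q_{tu}\in\M$ for all small $t$, so we may take $\bar Q_n=Q$ in Lemma~\ref{lem:cancel}. This gives $\liminf\pr_n(\theta_s+h_n\in\CS')\ge1-\alpha$ for every sequence $h_n\to0$. For every positive $\epsilon_n\to0$, the expected fraction of $[\theta_s,\theta_s+\epsilon_n]$ covered by $\CS'$ is therefore at least $1-\alpha-o(1)$. If $|\CS'|=o_p(1)$, we could choose $\epsilon_n\to0$ with $|\CS'|=o_p(\epsilon_n)$, which is a contradiction.

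(a) We have $\cov_Q(\psi,\chi)=0$ and $\cov_Q(\beta,\chi)=-G\Gamma^{-1}g$. Thus $f=(\chi+g^T\Gamma^{-1}\psi)/V$ is uncorrelated with $\beta$, and $\cov_Q(\phi,f)=\cov_Q(\chi,f)=1$. For this $f$, the curve \eqref{curve} has $\eta(t)=O(t^2)$ and $s(P(t))=\theta_s+t+O(t^2)$. Hence, for each $\nu$, \eqref{key} holds with $f_0=\chi/V^{1/2}$ and $s(P_n)=\theta_s+\nu(V/n)^{1/2}$.

Put $L'=L/V^{1/2}$. Integrate \eqref{key} over $|\nu|\le M$, and use Fatou's lemma and the assumed bound on $|\CS'|$. This gives
\[
2M(1-\alpha)\le\limsup_nE_nF_M(W_n),\qquad F_M(x)=\sup_{B\subset[-M,M],\ |B|\le L'}\int_Be^{\nu x-\nu^2/2}\,d\nu .
\]
The function $F_M$ is continuous and at most $2Me^{M|x|}$, so the limit equals
\[
\int\sup_B\int_B\Phi'(x-\nu)\,d\nu\,dx\le2M\{2\Phi(L'/2)-1\}+1 .
\]
The first term bounds the contribution of $|x|\le M$, and the second bounds that of $|x|>M$. Letting $M\to\infty$ gives $L'\ge2z_{\alpha/2}$.
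\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The observed table $y=\hat P$ satisfies $|y-Q|\le\ell_n$ with $\pr_n$-probability tending to one. We work on this event, so Lemma~\ref{lem:screen} applies to every retained $P$. Lemma~\ref{lem:clt} holds along arbitrary sequences of candidates and windows. The bounds that we derive from it are therefore uniform over such tables $y$ and retained $P$.

(a) By (C3), $\Lambda=\{0\}$. A retained $P$ thus has $\hat\lambda=O(\ell_n)$ and $P=Q+O(\ell_n)$. Apply Lemma~\ref{lem:clt} with $l_n=\hat\lambda$. The first branch of \eqref{stat} is used at $y$, and also at $\hat P^*$ with conditional probability tending to one. Since $b(P)=0$ and $\cov_Q(\chi,\psi)=0$, Taylor expansion and \eqref{reg} give
\[
\tilde\theta(\hat P^*)-s(P)=(\hat P^*-P)\chi+O_p(\ell_n^2)=-\cov_Q(\chi,\zeta^*)+O_p(\ell_n^2).
\]
So $S_P(\hat P^*)\Rightarrow|N(0,V)|$ conditionally. Then \eqref{test} forces $S_P(y)\le z_{\alpha/2}V^{1/2}+o(1)$, which is (a).

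(b) Candidates attached by Lemma~\ref{lem:screen} to some $\lambda_*\ne0$ have $s(P)$ within $O(\ell_n^{1/(k-1)})=o(n^{-1/(2k)})$ of one of finitely many fixed numbers. They contribute negligible length. For large $n$ they also cannot produce the value in (c). The remaining candidates satisfy
\begin{equation}\label{local}
|\hat\lambda|\le C\ell_n^{1/k},\qquad s(P)=\theta_s+\sigma_{ps}^T\hat\lambda+o(n^{-1/(2k)}).
\end{equation}
Fix $\epsilon>0$, and consider those with $|\hat\lambda|\ge\epsilon n^{-1/(2k)}$. For them $|b(Q_{\hat\lambda})|\ge c\epsilon^kn^{-1/2}$.

The function $v(y,\lambda)=b(y_\lambda)-b(y)$ is smooth. Its derivative vanishes at $(Q,0)$, because $v(y,0)=0$ and $G=0$. Hence, whenever $y'=Q+O(\ell_n)$ and $\lambda'=\hat\lambda+O(\ell_n)$,
\begin{equation}\label{vexp}
v(y',\lambda')=b(Q_{\hat\lambda})+O(\ell_n^{1+1/k})=b(Q_{\hat\lambda})+o(n^{-1/2}).
\end{equation}

Apply Lemma~\ref{lem:clt} with $l_n=\hat\lambda$. Since $n^{-1/3}=o(n^{-1/(2k)})$, the second branch of \eqref{stat} is used at $y$, and also at $\hat P^*$ with conditional probability tending to one. By \eqref{vexp}, the direction of $v(\hat P^*,\lambda^*)$ differs by $o_p(1)$ from that of $b(Q_{\hat\lambda})$, which does not depend on $\hat P^*$. By \eqref{reg}, $(\hat P^*)_{\lambda^*}=P[-\zeta^*]$. Using $b(P)=0$ and $G=0$, we obtain
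\[
n^{1/2}b\{(\hat P^*)_{\lambda^*}\}=-n^{1/2}\cov_Q(\beta,\zeta^*)+o_p(1)\Rightarrow N(0,\Omega).
\]
Thus $S_P(\hat P^*)\Rightarrow N(0,1)$, and \eqref{test} forces $S_P(y)\le z_\alpha+o(1)$. With $v=v(y,\hat\lambda)$, this reads
\begin{equation}\label{accept}
n^{1/2}(v^T\Omega_y^{-1}v)^{1/2}+\frac{v^T\Omega_y^{-1}\,n^{1/2}b(y)}{(v^T\Omega_y^{-1}v)^{1/2}}\le z_\alpha+o(1).
\end{equation}
Under $\pr_n$, $n^{1/2}b(\hat P)=n^{1/2}\hat P\beta+o_p(1)=O_p(1)$. By \eqref{vexp} and \eqref{accept}, $|b(Q_{\hat\lambda})|=O_p(n^{-1/2})$ uniformly over these candidates. So $|\hat\lambda|=O_p(n^{-1/(2k)})$, and \eqref{local} proves (b).

(c) Write $\hat\lambda=uxn^{-1/(2k)}$ with $u=\operatorname{sign}(\sigma_{ps})$, and let $W_n=n^{1/2}\hat P(b_k^T\Omega^{-1}\beta)/\kappa$. As in the proof of Theorem~\ref{thm:lower}, $W_n\Rightarrow N(0,1)$ under $\pr_n$. By \eqref{kappa} and \eqref{vexp}, inequality \eqref{accept} becomes
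\[
\kappa|x|^k+\operatorname{sign}(x)^kW_n\le z_\alpha+o_p(1),
\]
uniformly over the retained candidates in \eqref{local} with $|x|\ge\epsilon$.

Take $\epsilon<|h|/(2|\sigma_{ps}|)$. If $\theta_s+hn^{-1/(2k)}\in\CS$, then by \eqref{local} some retained candidate has $x$ of the same sign as $h$ and $|x|\ge|h|/|\sigma_{ps}|-\epsilon$. The upper limit of the probability in (c) is therefore at most $\Phi\{z_\alpha-\kappa(|h|/|\sigma_{ps}|-\epsilon)^k\}$. Let $\epsilon\to0$. Theorems~\ref{thm:valid} and~\ref{thm:lower}(b) give the matching lower limit.

Finally, if $\Lambda=\{0\}$, the proof of (b) bounds $|s(P)-\theta_s|$ over all retained $P$. The implication used in (c) then also holds when $\theta_s+hn^{-1/(2k)}$ lies in the convex hull of $\CS$. This proves the last assertion.
\end{proof}

\section*{References}
\begin{description}\small
\item Andrews, I. and Kasy, M. (2019). Identification of and correction for publication bias. \emph{American Economic Review} 109, 2766--2794.
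\item Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{Journal of the American Statistical Association} 89, 1012--1016.
\item Cover, T. M. and Thomas, J. A. (2006). \emph{Elements of Information Theory}, 2nd ed. Wiley.
\item Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. \emph{Biometrika} 62, 441--444.
\item Csisz\'ar, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. \emph{Annals of Probability} 12, 768--793.
\item Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). \emph{Annals of Statistics} 3, 1189--1242.
\item Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.
\item Kasumi, D., Nakano, R. and Hoshino, T. (2026). External anchors reveal target-population effects hidden by published clinical-trial evidence. arXiv:2607.04327.
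\item Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. \emph{Annals of Statistics} 44, 907--927.
\item Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. \emph{Journal of the American Statistical Association} 120. arXiv:2112.11079.
\item Neufeld, A., Perry, R. and Witten, D. (2026). Inference conditional on selection: a review. arXiv:2604.09779.
\item Pan, T., Charu, V., Lu, Y. and Tian, L. (2025). Conditional inference for secondary outcomes based on the testing result for the primary outcome in clinical trials. arXiv preprint, April 2025.
\item Panigrahi, S. (2023). Carving model-free inference. \emph{Annals of Statistics} 51. arXiv:1811.03142.
\item Pratt, J. W. (1961). Length of confidence intervals. \emph{Journal of the American Statistical Association} 56, 549--567.
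\item Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. \emph{Biometrika} 110, 597--614.
\item Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. \emph{Bernoulli} 6, 243--284.
\item Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. \emph{Annals of Statistics} 46, 679--710.
\item Tibshirani, R. J., Rinaldo, A., Tibshirani, R. and Wasserman, L. (2018). Uniform asymptotic inference and the bootstrap after model selection. \emph{Annals of Statistics} 46, 1255--1287.
\end{description}

\end{document}
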